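# BFGS Needs Quasi-Polynomially Many Iterations on Convex Quartic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Ren, Ho and Mokhtari proved that BFGS, started from the exact inverse Hessian, minimizes the population loss of a low signal-to-noise ratio (SNR) generalized linear model at a linear rate that depends only on the degree of the link function. Since BFGS is affine invariant, one may hope that with any initial matrix and a Wolfe line search it still minimizes convex polynomials in $\mathrm{poly}(d,h)$ iterations. Here $d$ is the dimension, and $h$ bounds the logarithms of the condition number and of the inverse accuracy. We show that this is false. We construct noiseless phase retrieval problems, with convex quartic losses and at most $3d$ samples, on which BFGS stays at constant distance from the true parameter for $h^{\Omega(\log d)}$ iterations. The initial matrix is the exact inverse Hessian up to relative error $2^{-d}$, and every line search is exact up to relative error $2^{-d}$ in the directional derivative. We also prove that $h^{O(\log d)}$ iterations suffice for every convex polynomial of fixed degree and every Wolfe line search. For $h$ a large power of $d$, the worst-case complexity of BFGS on convex quartics is therefore $d^{\Theta(\log d)}$.

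## 1 Introduction

In a generalized linear model (GLM) with polynomial link, a parameter $\theta^*\in\mathbb R^d$ is estimated from labels $Y_i=(X_i^\top\theta^*)^p+\zeta_i$ by minimizing the least-square loss. When the signal is weak, this loss is flat near $\theta^*$, and gradient descent with a fixed step size converges sublinearly.

Jin, Ren, Ho and Mokhtari [8] proposed the BFGS method for this regime. They showed that on $\|A\theta-b\|^q$, with unit steps and the exact inverse Hessian as initial matrix, BFGS converges linearly at a rate independent of $A$ and $d$. Their iterates remain on a single line, on which BFGS is the secant method. The result leaves open how well BFGS follows a changing curvature in many directions at once.

There are reasons for optimism. BFGS is affine invariant, and with exact line searches it minimizes a strictly convex quadratic in at most $d$ steps. Convex polynomials of any degree can be minimized in polynomial time by the ellipsoid method [14]. This suggests the following question.

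> *Does BFGS minimize a convex polynomial loss in a number of iterations that is polynomial in the dimension and in the logarithms of the condition number and the inverse accuracy?*

**Contributions.** We answer this question for the class of Wolfe line searches.

- **A superpolynomial lower bound.** Our main result, Theorem 1, shows that the answer is no, already for the noiseless low SNR loss with $p=2$. An exponentially small perturbation of the initialization of [8], together with exponentially small line search errors, can delay convergence for $h^{\Omega(\log d)}$ iterations. To our knowledge, this is the first superpolynomial lower bound for BFGS on convex polynomials.
- **A matching upper bound.** Theorem 2 shows that the construction is optimal up to the constant in the exponent. In particular, no example of polynomial size can require exponentially many iterations.

**Outline.** Section 2 recalls BFGS and earlier work. Section 3 introduces the loss. Sections 4 and 5 state and discuss the two bounds. All proofs are in the appendix.

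## 2 BFGS algorithm

Let $f$ be convex, with bounded sublevel sets and a minimizer $\theta^*$. Write $g_k=\nabla f(\theta_k)$, $s_k=\theta_{k+1}-\theta_k$, $u_k=g_{k+1}-g_k$ and $\Delta_k=f(\theta_k)-f(\theta^*)$. Given $H_0\succ0$, BFGS iterates
$$\theta_{k+1}=\theta_k-\eta_kH_kg_k,\qquad H_{k+1}=\Big(I-\frac{s_ku_k^\top}{u_k^\top s_k}\Big)H_k\Big(I-\frac{u_ks_k^\top}{u_k^\top s_k}\Big)+\frac{s_ks_k^\top}{u_k^\top s_k}.\tag{1}$$
For $B_k=H_k^{-1}$ we have the standard identities
$$B_{k+1}=B_k-\frac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k}+\frac{u_ku_k^\top}{u_k^\top s_k},\qquad \frac{\det B_{k+1}}{\det B_k}=\frac{u_k^\top s_k}{s_k^\top B_ks_k}.\tag{2}$$
The Wolfe conditions with parameters $0<\alpha<\beta<1$ are
$$f(\theta_{k+1})\le f(\theta_k)+\alpha\,g_k^\top s_k,\qquad g_{k+1}^\top s_k\ge\beta\,g_k^\top s_k.\tag{3}$$
We write $\|x\|_M^2=x^\top Mx$, and $M\approx_\delta M'$ if $e^{-\delta}M'\preceq M\preceq e^\delta M'$. We measure conditioning by the affine invariant quantity
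$$\kappa=\max\Big\{2,\ \frac{\|\theta_0-\theta^*\|_{B_0}^2}{\Delta_0},\ \max_{f(\theta)\le f(\theta_0)}\lambda_{\max}\big(H_0\nabla^2f(\theta)\big)\Big\},$$
which is finite even if $\nabla^2f(\theta^*)$ is singular.

Powell [12] proved that BFGS with (3) converges on smooth convex functions. Building on the potential function of Byrd and Nocedal [1], explicit global rates were obtained under strong convexity [6, 13] and self-concordance [7]. Ding, Jin, Yang and Zhou [5] recently proved an $O(1/k)$ rate without strong convexity. They also gave a sharp lower bound for the gradient norm, using a quadratic whose dimension exceeds the number of iterations. Dai [3, 4] constructed examples of nonconvergence, one of them polynomial, but these are nonconvex. Chen [2] obtained arbitrarily slow linear rates on nonsmooth functions. None of these results decides the question above.

## 3 Generalized linear model with polynomial link function

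We take the simplest instance of the low SNR regime of [8]: the phase retrieval link $p=2$, the parameter $\theta^*=0$, and no noise. The empirical least-square loss is then
$$\mathcal L_n(\theta)=\frac1n\sum_{i=1}^n(X_i^\top\theta)^4.\tag{4}$$
It is convex, and $\theta^*$ is its only minimizer when the features span $\mathbb R^d$. The argument of [8, Theorem 1] applies to this loss for every design.

**Proposition 1.** *Apply BFGS to (4) with $H_0=\nabla^2\mathcal L_n(\theta_0)^{-1}$. With unit steps, $\|\theta_k\|\le0.8^k\|\theta_0\|$. With steps satisfying $|g_{k+1}^\top s_k|\le2^{-d}|g_k^\top s_k|$, we have $\|\theta_k\|\le2^{-dk/3}\|\theta_0\|$.*

We recall the short proof in Appendix A.1.

## 4 Convergence analysis in the low SNR regime: Lower bound

Our main result shows that Proposition 1 does not survive an exponentially small change of $H_0$, even if polynomial losses are allowed. It is proved in Appendix A.2.

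**Theorem 1.** *There is a universal constant $C$ with the following property. Let $d\ge C$ and $d^C\le h\le2^{\sqrt d}$. There exist $n\le3d$ features $X_i\in\mathbb Z^d$ spanning $\mathbb R^d$ with $\|X_i\|\le2^h$, a point $\theta_0$ with $\|\theta_0\|\le2\sqrt d$, and a run of BFGS on (4) of length*
$$N\ \ge\ h^{(\log d)/C}$$
*such that:*

1. *$H_0\approx_{2^{-d}}\nabla^2\mathcal L_n(\theta_0)^{-1}$;*
2. *every step has $\eta_k>0$, satisfies $|g_{k+1}^\top s_k|\le2^{-d}|g_k^\top s_k|$, and satisfies the first inequality in (3) with $\alpha=1/20$;*
3. *$\|\theta_k-\theta^*\|\ge1/2$ for all $k\le N$;*
4. *$\kappa\le2^h$ and $\Delta_N>2^{-h}\Delta_0$.*

For $h=d^C$ the data have polynomial bit length, and the run has $d^{\Omega(\log d)}$ steps. It satisfies the strong Wolfe conditions for all $\alpha\le1/20$ and $\beta\ge2^{-d}$.

The run is a counter. The coordinates form $D\asymp\log h$ blocks of size $b\approx d/D$, and a linear function $z$ of each block switches the curvature of the block below between a high and a low value. While the curvature is high, $b$ conjugate gradient steps store it in the BFGS matrix. We call this a *charge*. When the curvature drops, the matrix is far too large on that block. BFGS corrects one direction at a time, in steps that we call *releases*, and between two releases the block is nearly frozen. The $b$ releases make $z$ alternate between $1$ and $0$, so the block below is charged and released $(b-1)/2$ times. Each new block thus multiplies the number of iterations by about $b/2$, but multiplies the bit length only by a constant.

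The recursion is in the spirit of Klee and Minty [9]. Within a block we use a tridiagonal matrix like that of Nesterov's hard quadratic [11], and the relation between BFGS and conjugate gradients [10]. The exact step sizes come from a topological shooting argument.

**Remark 1.** Theorem 1 is a worst-case statement in exact arithmetic. Its design is not Gaussian, so it does not contradict [8]. The small errors in $H_0$ and in the line searches are adversarial. The theorem rules out every polynomial bound that rests on the Wolfe conditions. It does not cover perfectly exact line searches or a particular line search routine.

### 4.1 Comparison with Newton's method

By Euler's identity, Newton's method on (4) satisfies $\theta_{k+1}=\frac23\theta_k$. On the instances of Theorem 1, it comes within distance $1/2$ of $\theta^*$ in $O(\log d)$ iterations. The two methods have comparable rates in the setting of [8], but their worst cases are separated by a superpolynomial factor.

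## 5 Convergence analysis for convex polynomials: Upper bound

The next theorem, proved in Appendix A.3, holds for all initial data.

**Theorem 2.** *Let $f$ be a convex polynomial of degree $q$ on $\mathbb R^d$, $d\ge2$, with bounded sublevel sets. Run BFGS from any $\theta_0$ and $H_0\succ0$ with steps satisfying (3). If $0<\epsilon<1$ and $\Delta_N>\epsilon\Delta_0$, then*
$$N\le q^C\Big(\log\frac{dq\kappa}{\epsilon}\Big)^{C\log d},$$
*where $C$ depends only on $\alpha$ and $\beta$.*

The proof mirrors the counter. At a typical iteration, the gradient is almost orthogonal to all recent displacements. A rank argument then shows that a long run contains only $O(d)$ substantial episodes at its largest scale, and the logarithmic range of scales between them is smaller by a constant factor.

Combining the two theorems gives the worst-case complexity.

**Corollary 1.** *Fix $\alpha\le1/20$ and $\beta$. Let $N(d,h)$ be the largest $N$ such that some run satisfying (3), on a convex quartic in $d$ variables with bounded sublevel sets and $\kappa\le2^h$, has $\Delta_N>2^{-h}\Delta_0$. For large $d$ and $d^C\le h\le2^{\sqrt d}$,*
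$$N(d,h)=h^{\Theta(\log d)}.$$

## 6 Conclusions

BFGS with a Wolfe line search is quasi-polynomial, and not polynomial, on convex quartics. The obstruction appears in the noiseless low SNR model, exponentially close to an initialization whose rate is free of the dimension and the condition number. It remains open whether the lower bound holds with exact line searches, and whether random perturbations of the step sizes restore a polynomial bound.

# Appendix

## A Proofs

For a single step we drop the index $k$ and mark new quantities by $+$. By (1), for every vector $y$,
$$\|y\|_{H_+}^2=\Big\|y-\frac{s^\top y}{u^\top s}u\Big\|_H^2+\frac{(s^\top y)^2}{u^\top s}.\tag{5}$$
We also use Markov's inequality: a polynomial $\varphi$ of degree at most $q$ satisfies, on $[0,1]$,
$$\max|\varphi'|\le q^2(\max\varphi-\min\varphi).\tag{6}$$

### A.1 Proof of Proposition 1

Euler's identity gives $H_0g_0=\theta_0/3$. If $\theta_{k+1}=r_k\theta_k$, then $g_{k+1}=r_k^3g_k$, and $H_{k+1}u_k=s_k$ gives $H_{k+1}g_{k+1}=r_k^3s_k/(r_k^3-1)$. So all iterates are multiples of $\theta_0$. With unit steps, $r_0=2/3$ and $r_{k+1}=(1+r_k)/(1+r_k+r_k^2)$, which preserves $[2/3,0.8]$. In the second case, $|r_k|^3\le2^{-d}$. ∎

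### A.2 Proof of Theorem 1

#### A.2.1 The instance

Let $K$ be a large universal integer, and take the constant of the theorem large in terms of $K$. Put $D=\lfloor\log h/(2\log K)\rfloor$, and let $b$ be the largest odd integer at most $d/D$. Then $D\ge3$ and $(b-1)/2\ge\sqrt d$.

Split $\theta$ into blocks $\theta^1,\dots,\theta^{D-1}\in\mathbb R^b$ and a top block $\theta^D$ holding the remaining coordinates. Superscripts, as in $\theta^{<\ell}$ or $B^{\ell,<\ell}$, select blocks.

For $0\le j\le b$, let $\nu_j\in\mathbb R^b$ have its first $j$ entries equal to $0$ and the others equal to $1$. Let $\Pi_j$ be the projection onto the first $j$ coordinates, and $\Pi_W$ the orthogonal projection onto a subspace $W$. Define
$$G=\sum_{j<b}\nu_j\nu_j^\top,\qquad z(x)=\sum_{i=1}^{b-1}(-1)^ix_i,\qquad\phi(x)=\frac14\sum_ix_i^4.$$
Then $z(\nu_j)=1$ for odd $j<b$, and $z(\nu_j)=0$ otherwise. With $e_0=0$, the basis dual to $(\nu_j)_{j<b}$ is $(e_{j+1}-e_j)_{j<b}$. Hence $G^{-1}$ is irreducible tridiagonal, and
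$$G^{-1}\nu_j=e_{j+1}-e_j,\qquad\tfrac14I\preceq G\preceq b^2I.\tag{7}$$

Set $\mu_\ell=2^{-d^KK^{\ell-1}}$, $c_\ell=\mu_\ell^{-8}$ and $a_\ell=6\mu_\ell^{-100}$. The objective is
$$f(\theta)=\sum_{\ell\le D}c_\ell\phi(\theta^\ell)+\sum_{\ell<D}\psi_\ell\big(z(\theta^{\ell+1}),\theta^\ell\big),$$
where
$$\psi_\ell(\tau,x)=\frac14\sum_{j<b}\sum_\pm(\mu_\ell^{-50}\tau\pm\nu_j^\top x)^4=\frac b2\mu_\ell^{-200}\tau^4+\frac{a_\ell}2\tau^2x^\top Gx+\frac12\sum_{j<b}(\nu_j^\top x)^4.$$
This is a positive multiple of (4), with at most $3d$ integer features that span $\mathbb R^d$. Scaling $f$ and $B_0$ together does not change the iterates, so we work with $f$.

**Conventions.** When a level $\ell$ is fixed, we write $\mu,c,a$ for its parameters. The notations $x\lesssim y$ and $x=\tilde O(y)$ mean $\|x\|\le\mu^{-C'/K}y$, where $C'$ is universal and independent of $K$. Thus $2^{\mathrm{poly}(d)}\lesssim1$, and every fixed power of $1/\mu_{\ell-1}$ is $\lesssim1$. A quantity is *negligible* at level $\ell$ if it is at most $\mu_{\ell+1}^{1/10}$ times a fixed power of $1/\mu$. For large $K$, it is smaller than every fixed power of $\mu$ used below.

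Differentiating $f$ gives
$$g^\ell=c\nabla\phi(\theta^\ell)+a\,z(\theta^{\ell+1})^2G\theta^\ell+\rho,\qquad\|\rho\|+\|g^{<\ell}\|\lesssim(1+\|\theta^{\le\ell}\|)^3.\tag{8}$$
The middle term is absent for $\ell=D$.

**Lemma 1.** *Let $\xi\le1$. If $\|\Pi_W-\Pi_j\|$, $\mathrm{dist}(x,\nu_0+W)$ and $\|\Pi_W\nabla\phi(x)\|$ are at most $\xi$, then $\|\nabla\phi(x)-\nu_j\|\le\mathrm{poly}(b)\,\xi$ and $\|x-\nu_j\|\le\mathrm{poly}(b)\,\xi^{1/3}$.*

*Proof.* Write $x=x'+w$ with $w\in W$ and $\|x'\|\le2\sqrt b$. Then
$$\|x\|^4/b\le\nabla\phi(x)^\top x\le2\sqrt b\|x\|^3+\|x\|+2\sqrt b,$$
so $\|x\|\le\mathrm{poly}(b)$. The hypotheses now give $|x_i-1|\le\mathrm{poly}(b)\xi$ for $i>j$, and $|x_i|^3\le\mathrm{poly}(b)\xi$ for $i\le j$. ∎

#### A.2.2 Trial runs and the induction hypothesis

We construct a continuous family of *trial runs*. In each of them, the matrices follow (2) with the true pairs $(s,u)$, but the equation $Bs+\eta g=0$ may fail in some components. In Section A.2.5 we choose the parameters so that it never fails.

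A trial run consists of an initial step followed by $\mathrm{Sweep}(D-1)$. The procedure $\mathrm{Sweep}(\ell)$ performs, for $j=1,\dots,b$:

1. one *release* of block $\ell$, which moves it from near $\nu_{j-1}$ to near $\nu_j$;
2. if $\ell>1$ and $j<b$, a *charge* of block $\ell-1$ when $j$ is odd, and $\mathrm{Sweep}(\ell-1)$ when $j$ is even.

A release is one step and a charge is $b$ steps. The *level* of such a step is the index of its block. The length of $\mathrm{Sweep}(\ell)$ lies between $((b-1)/2)^\ell$ and $b^{\ell+1}$. In particular, the total number of steps is $\lesssim1$ at every level.

The parameters range over Euclidean balls.

- A release at level $\ell$ has a parameter $\omega\in\mathbb R^b$ with $\|\omega\|\le\mu_\ell^5$.
- It also prescribes the new values of the lower blocks, if there are any. For $j<b$ these are $\theta^{\ell-1}=\nu_0$ and $\theta^{<\ell-1}=v$. For $j=b$ they are $\theta^{<\ell}=v$. The parameter $v$ satisfies $\|v\|\le\mu_{\ell-1}^{-5}$ if a charge follows, and $\|v\|\le1$ otherwise.
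- A charge of block $\ell$ has a target $t\in\mathbb R^b$ with $\|t\|\le\mu_\ell$.
- The initial step leads to $\theta_1=(v,\nu_0,0)$, where $v$ fills the blocks below $D-1$ and $\|v\|\le1$.

The parameters of the very last release are fixed at zero.

Each block $\ell<D$ carries a stage $j$, a subspace $W$ of dimension $j$, a matrix $\Sigma\succeq0$ with range $W$, and a model $\hat H=(aG)^{-1}+\Sigma$. A charge resets $j,W,\Sigma$ to zero. A release increases $j$ by one and sets
$$W_+=W+\mathbb Rs^\ell,\qquad\Sigma_+=\Sigma+\frac{s^\ell(s^\ell)^\top}{u^\top s}.$$
At time $1$, block $D-1$ has stage $0$. The lower blocks have stage $b$ and $\Sigma=I/c$. The top block is permanently at stage $b$, with $W$ the whole block, $\omega=0$ and $\hat H=(B_1^{DD})^{-1}$.

Block $\ell$ is *active* during $\mathrm{Sweep}(\ell)$, and the top block is always active. During a step, all blocks above its level are active and all blocks below it are not.

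Write $P=P_\ell=B^{\ell\ell}$ and $Q=B^{\ell,<\ell}$, and let $\omega$ be the parameter of the latest release of block $\ell$. Define
$$\mathcal E_1=\|P^{-1/2}Q\|,\qquad\mathcal E_2=\min\{\delta:P^{-1}\approx_\delta\hat H\},$$
$$\mathcal E_3=\mathrm{dist}(\theta^\ell,\nu_0+W),\qquad\mathcal E_4=\|\Pi_W(\nabla\phi(\theta^\ell)-\omega)\|.$$
The last two are considered only for active blocks. They vanish when a sweep starts, and $\mathcal E_3=0$ for the top block.

The induction hypothesis is that each block, except in the middle of its own charge, satisfies
$$(\mathcal E_1,\mathcal E_2,\mathcal E_3,\mathcal E_4)\le(\mu^{0.9},\mu,\mu^4,\mu^{5.1}),\tag{9}$$
$$\|\Pi_W-\Pi_j\|\le\mu^{0.8},\qquad\|c\Sigma-\Pi_W\|\le\mu^{0.2}.\tag{10}$$
For the top block, (10) is replaced by $I/13\preceq c\hat H\preceq2I$.

A step is *harmless* for a block if it increases the four errors by at most
$$\tilde O(\mu),\quad\tilde O(\mu^{1.8}),\quad\tilde O(\mu^{4.9}),\quad\tilde O(\mu^{5.4}).\tag{11}$$
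The number of steps is $\lesssim1$. So (9) follows once we show that the errors are bounded by (11) initially and after each charge of the block, and that all other steps are harmless.

We record some consequences of the hypothesis. From the bounds on $\mathcal E_2$ and $\Sigma$,
$$\|P^{-1}\|\lesssim\frac1c,\quad\|P\|\lesssim a,\quad\|\Pi_WP\Pi_W\|\lesssim c,\quad\|\Pi_{W^\perp}P^{-1}\Pi_{W^\perp}\|\lesssim\frac1a.\tag{12}$$
After normalizing the diagonal blocks of $B$ to the identity, the off-diagonal part of block row $\ell$ has norm $\lesssim\mu^{0.9}$. Therefore
$$B\approx_1\mathrm{diag}(P_1,\dots,P_D),\qquad H^{\ell\ell}\approx_{\tilde O(\mu^{1.8})}P^{-1},\tag{13}$$
and the normalized coupling between blocks $\le\ell$ and blocks $>\ell$ is negligible at level $\ell$. The first relation in (13) holds for any collection of blocks that satisfy the hypothesis.

By Lemma 1, an active block satisfies $\|\theta^\ell-\nu_j\|\le\mu^{1/4}$. For the top block this follows directly from $\mathcal E_4$. Hence, up to a negligible error, $z(\theta^{\ell+1})$ is $0$ while block $\ell$ is active and $1$ while it is being charged. While block $\ell$ is active we also have $\|\theta^{<\ell}\|\lesssim1$, by the prescriptions above and Lemma 5 below. So (8) and (12) give, for active blocks,
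$$g^\ell=c\nabla\phi(\theta^\ell)+\tilde O(1),\qquad\|g^\ell\|_{P^{-1}}\lesssim\frac{c\mu^5}{\sqrt c}+\frac c{\sqrt a}\lesssim\mu.\tag{14}$$

#### A.2.3 Induction base

Let $\theta_0^\ell=\nu_0/\sqrt3$ for $\ell<D$, and $\theta_0^D=(1,2,\dots,2)$. Thus $z(\theta_0^D)=1$, and $z$ vanishes on the other blocks. With $A=\nabla^2f(\theta_0)$, define
$$J=I-\frac{\theta_1g_0^\top}{g_0^\top\theta_0},\qquad H_0=JA^{-1}J^\top.$$

**Lemma 2.** *This matrix satisfies item 1 of the theorem. The step to $\theta_1$ is a BFGS step with $\eta_0>0$ and $|g_1^\top s_0|\le\mu_D|g_0^\top s_0|$. At time $1$, (10) holds and all errors are bounded by (11).*

*Proof.* Work at level $D$. Since $A\theta_0=3g_0$, the operator norm of $J-I$ with respect to $\|\cdot\|_A$ is $\|\theta_1\|_A/\|\theta_0\|_A\lesssim\mu^4$. Thus $B_0\approx_{\tilde O(\mu^4)}A$. Moreover,
$$H_0g_0=\frac13\Big(1-\frac{g_0^\top\theta_1}{g_0^\top\theta_0}\Big)(\theta_0-\theta_1),$$
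so $\eta_0>0$. We have $|g_1^\top s|\lesssim1$, while $|g_0^\top s|$, $u^\top s$ and $s^\top B_0s$ are $\gtrsim c$.

The quantities $B_0^{D,<D}$, $u^{<D}$ and $(B_0s)^{<D}$ are $\tilde O(1)$. By (2), $B_1^{D,<D}=\tilde O(1)$ and $B_1^{<D,<D}=A^{<D,<D}+\tilde O(\mu^4)$. With $x=\theta_0^D$ and $S=3c\,\mathrm{diag}(x_i^2)$, we have $u^D=-Sx/3+\tilde O(1)$, so
$$B_1^{DD}=S-\frac23\frac{Sxx^\top S}{x^\top Sx}+\tilde O(c\mu^4).$$
This lies between $cI/2$ and $13cI$.

Finally, $A^{<D,<D}$ is block diagonal. At their own levels, its blocks are $cI+\tilde O(1)$ for $\ell\le D-2$, and $aG+\tilde O(c)$ for $\ell=D-1$. ∎

#### A.2.4 Induction step

We first show that a step hardly affects the blocks above its level.

**Lemma 3.** *Consider a step at level $m$ with $(Bs+\eta g)^{>m}=0$. Suppose that $|\eta|$, $\|s^{\le m}\|$, $\|\theta^{\le m}\|$ and $\|B^{\le m,\le m}\|$ are at most $\mu_m^{-200}$. Then at every level $\ell>m$,*
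$$\|s^\ell\|_P\lesssim\mu^{0.9},\qquad\|g_+^\ell\|_{P^{-1}}\lesssim\mu.$$
*If also $u^\top s\ge1$ and $s^\top Bs\ge1$, the step is harmless for block $\ell$.*

*Proof.* We have $B^{\ge\ell,\ge\ell}s^{\ge\ell}=-\eta g^{\ge\ell}-B^{\ge\ell,<\ell}s^{<\ell}$. By (9), (13) and (14),
$$\|s^\ell\|_P\lesssim|\eta|\mu+\mu^{0.9}\|s^{<\ell}\|.$$
Induction on $\ell$ gives $\|s^{<\ell}\|\le\mu_m^{-200}+D\lesssim1$. Hence $\|s^\ell\|_P\lesssim\mu^{0.9}$ and $\|s^\ell\|\lesssim\mu^{4.9}$, which controls $\mathcal E_3$.

Along the step, the released coordinates of the block are at most $2\mu^{1/4}$ in absolute value. So $\|\Pi_W\nabla^2\phi\|\lesssim\mu^{1/2}$, and $\mathcal E_4$ changes by $\tilde O(\mu^{5.4})$. In particular, (14) also holds at the new point.

Block row $\ell$ of (2) reads
$$(B_+-B)^{\ell,\cdot}=\frac{u^\ell u^\top}{u^\top s}+\frac{\eta g^\ell(Bs)^\top}{s^\top Bs}.$$
Here $u^\ell$ and $\eta g^\ell$ have $P^{-1}$-norm $\tilde O(\mu)$, while $u^{<\ell}$ and $(Bs)^{<\ell}$ are $\tilde O(1)$. Thus $\mathcal E_1$ grows by $\tilde O(\mu)$ and $\mathcal E_2$ by $\tilde O(\mu^2)$. ∎

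**Definition of a release.** Let block $\ell$ be at stage $j<b$. Let $\mathcal W$ be the sum of $W$ and all lower blocks, and put $\mathcal Z=\mathcal W^\perp$. Consider all pairs $(s,\eta)$ for which $\theta_+^{<\ell}$ has its prescribed value and
$$\Pi_{\mathcal Z}(Bs+\eta g)=0.\tag{15}$$
Among them, choose the one that minimizes $\phi(\theta_+^\ell)-\omega^\top\theta_+^\ell$, where $\omega$ is the parameter of this release. Its *defect* is $E=g+Bs/\eta\in\mathcal W$.

**Lemma 4.** *The release is well defined and depends continuously on the data. It is harmless for all blocks and preserves (10). Moreover, $\eta>0$ and*
$$|g_+^\top s|\lesssim\mu^5|g^\top s|,\qquad E=\Pi_{\mathcal W}g+\tilde O(\mu^{38}).\tag{16}$$

*Proof.* **The new point.** Put $w=\Pi_Ws^\ell$, and let $B_{\mathcal Z}$ be the compression of $B$ to $\mathcal Z$. Equation (15) says
$$\Pi_{\mathcal Z}s=-\eta B_{\mathcal Z}^{-1}\Pi_{\mathcal Z}g-B_{\mathcal Z}^{-1}\Pi_{\mathcal Z}B\,\Pi_{\mathcal W}s.$$
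The last term is a $B$-orthogonal projection of $\Pi_{\mathcal W}s$, so its $B$-norm is $\lesssim1+\sqrt c\|w\|$. By (12) and (13), every vector $x$ satisfies
$$\|\Pi_{W^\perp}x^\ell\|\lesssim\|x\|_B/\sqrt a.\tag{17}$$
Hence $s^\ell=w+\eta y+r(w)$, where $y=-(B_{\mathcal Z}^{-1}\Pi_{\mathcal Z}g)^\ell\in W^\perp$, and $r:W\to W^\perp$ is affine with $\|r(w)\|\lesssim\mu^{46}(1+\|w\|)$.

The higher blocks contribute negligibly to $y$. The inverse of the compression of $\hat H^{-1}$ to $W^\perp$ is a Schur complement of $\hat H$. By (10), it equals $a^{-1}\big(\Pi_{W^\perp}G^{-1}\Pi_{W^\perp}+\tilde O(c/a)\big)$. Put $\xi_j=\|\Pi_W-\Pi_j\|$. Then (7), (9), (14) and Lemma 1 give
$$\|(a/c)y+e_{j+1}\|\le\mathrm{poly}(b)\,\xi_j+\tilde O(\mu).\tag{18}$$

As $(w,\eta)$ varies, $\theta_+^\ell$ therefore ranges bijectively over an affine space of dimension $j+1$. Its direction $W'$ is within $\tilde O(\mu^{46})$ of $W+\mathbb Ry$, distances being measured between projections. Since $\phi$ is strictly convex and superlinear, the minimizer is unique and continuous in the data. It satisfies $\Pi_{W'}(\nabla\phi(\theta_+^\ell)-\omega)=0$.

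Lemma 1 applied to $W'$ gives $\|\theta_+^\ell-\nu_{j+1}\|\le\mu^{1/4}$. Consequently,
$$s^\ell=-e_{j+1}+\tilde O(\mu^{1/4}),\qquad\eta=\frac ac\big(1+\tilde O(\mu^{1/4})\big),$$
and $W_+$ is within $\tilde O(\mu^{46})$ of $W'$. So the new $\mathcal E_4$ is $\tilde O(\mu^{46})$. The error $\mathcal E_3$ does not increase, because $s^\ell\in W_+$.

By (18), $\xi_{j+1}\le\mathrm{poly}(b)\xi_j+\tilde O(\mu)$. Since $\xi_0=0$ and $j<b$, we get $\xi_{j+1}\lesssim\mu$.

By Lemma 3, the higher blocks contribute negligibly to the inner products below, and the lower blocks contribute $\tilde O(1)$ to the first two. Using also (13) and (17), we obtain
$$u^\top s=c\big(1+\tilde O(\mu^{1/4})\big),\qquad|g_+^\top s|\lesssim c\mu^5,\qquad a\lesssim s^\top Bs\lesssim a.$$
This proves the first part of (16). It also gives $c\Sigma_+=\Pi_{j+1}+\tilde O(\mu^{1/4})$, which completes (10). The second part of (16) follows from (12):
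$$\|\Pi_{\mathcal W}Bs\|/\eta\lesssim\sqrt c\,\|s\|_B\,c/a\lesssim\mu^{38}.$$

**The new matrix.** Lemma 3 handles the higher blocks. For the lower blocks, $\|u^{<\ell}\|\lesssim1$ and $\|(Bs)^{<\ell}\|\lesssim1+\mu^{0.9}\sqrt a$. So $B^{<\ell,<\ell}$ changes by $\tilde O(\mu^{1.8})$, which is negligible at every lower level.

For block $\ell$, let $\hat s$ be $s^\ell$ extended by zeros, and put $H'=H+\hat s\hat s^\top/u^\top s$. Since $W\subset W_+$, the bound (14) holds at both endpoints with the old $P$. Thus $\|u\|_H\lesssim1$, and also $\|s-\hat s\|_B\lesssim1$. By (5) and the triangle inequality, for all $x$,
$$\big|\|x\|_{H_+}-\|x\|_{H'}\big|\le\frac{|s^\top x|}{u^\top s}\|u\|_H+\frac{|(s-\hat s)^\top x|}{\sqrt{u^\top s}}\lesssim\mu^4\|x\|_{H'}.\tag{19}$$

Now consider
$$\Xi=B^{<\ell,<\ell}-(H^{<\ell,<\ell})^{-1}=B^{<\ell,\ge\ell}(B^{\ge\ell,\ge\ell})^{-1}B^{\ge\ell,<\ell}.$$
Both before and after the step, $\Xi$ equals $Q^\top P^{-1}Q$ up to a negligible error. Replacing $H$ by $H'$ decreases $B$ and preserves $H^{<\ell,<\ell}$, so it decreases $\Xi$. Replacing $H'$ by $H_+$ changes $\Xi$ by $\tilde O(\mu^4)$, by (19) and $\|B^{<\ell,<\ell}\|\lesssim1$. Hence $\mathcal E_1^2$ grows by at most $\tilde O(\mu^4)$.

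Finally, (19), together with (13) before and after the step, shows that $\mathcal E_2$ grows by $\tilde O(\mu^{1.8})$. ∎

**Definition of a charge.** Block $\ell$ starts at stage $b$, with $\theta^\ell=\nu_0$ and $\theta^{<\ell}=v$. We take $b$ true BFGS steps $s=-\eta Hg$, each with the nonzero step size for which $(\theta_+^\ell-t)^\top Gs^\ell=0$.

**Lemma 5.** *These steps are well defined, continuous in the data, and harmless for all other blocks. They satisfy $\eta>0$ and $|g_+^\top s|\lesssim\mu|g^\top s|$. Throughout the charge, $\|\theta^\ell\|\lesssim1$ and $\|\theta^{<\ell}-v\|\lesssim\mu^{-4}$. At its end,*
$$\|\theta^\ell-t\|\lesssim\mu^{46},\qquad\mathcal E_1\lesssim\mu^{35},\qquad\mathcal E_2\lesssim\mu^{46}.$$

*Proof.* In this proof, $M$ denotes quantities of the form $2^{\mathrm{poly}(b)}$.

**A reference recursion.** For $x\in\mathbb R^b$ and a symmetric matrix $R$, define
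$$\lambda=\frac{(x-t)^\top GRGx}{\|RGx\|_G^2},\quad\sigma=-\lambda RGx,\quad V=I-\frac{\sigma\sigma^\top G}{\sigma^\top G\sigma},\quad(x_+,R_+)=(x+\sigma,VRV^\top).\tag{20}$$
Take $t=0$ and $(x_0,R_0)=(\nu_0,I)$. By induction, $R_i=S_iS_i^\top$ and $S_i^\top Gx_i=Gx_i$, where $S_i$ is the $G$-orthogonal projection onto the complement of the earlier steps. So this is the conjugate gradient method, and
$$Gx_i\in G\nu_0+\mathrm{span}(G^2\nu_0,\dots,G^{i+1}\nu_0).$$

The integer vectors $G\nu_0,\dots,G^b\nu_0$ are independent, because $\nu_0=Ge_1$ and $G^{-1}$ is irreducible tridiagonal. Their determinant is a nonzero integer, so $\|Gx_i\|\ge1/M$ for $i<b$. Also $\|Gx_i\|_{R_i}=\|Gx_i\|$, $\|x_i\|_G\le\|\nu_0\|_G$ and $\|R_i\|\le4b^2$. Hence $\lambda_i$, $\|\sigma_i\|$ and $\|Gx_i\|_{R_i}$ lie in $[1/M,M]$, and (20) is $M$-Lipschitz in $(x,R,t)$ within distance $1/M$ of each reference point.

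**Tracking the recursion.** Put $x=\theta^\ell$ and $R=cH^{\ell\ell}$. Let $H_{\rm in}\preceq I$ be the matrix at the start of the charge. At that time $(x,R)=(\nu_0,I+\tilde O(\mu^{0.2}))$. Assume inductively that $(x,R)$ is within $\mu^{0.1}$ of its reference value, that $H\preceq\mu^{-1}H_{\rm in}$, and that $\|\theta^{<\ell}\|\le2\mu^{-5}$.

Let $g^\circ$ be $aGx$ extended by zeros. By (8), and (14) for the higher blocks,
$$\|(g-g^\circ)^{\le\ell}\|\lesssim\mu^{-15},\qquad\|g-g^\circ\|_{H_{\rm in}}\lesssim\mu^{-15}.\tag{21}$$
Thus $(Hg)^\ell=(a/c)(RGx+O(\mu))$. It follows that $\eta a/c$ and $s^\ell$ agree with $\lambda$ and $\sigma$ in (20) up to $\tilde O(\mu)$. In particular $\eta>0$, and
$$\sqrt c/M\le\|s\|_B=\eta\|g\|_H\le M\sqrt c,\qquad\|s^{<\ell}\|\le\|H\|^{1/2}\|s\|_B.$$

By Lemma 3, (21) also holds at the new point. Therefore
$$u^\top s=a\|s^\ell\|_G^2+\tilde O(\mu^{-20})\ge a/M,\qquad\|u\|_H\le Ma/\sqrt c.$$
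Equation (5) now shows that $H_+\preceq MH$. Applied to vectors supported in block $\ell$, it also shows that $R_+$ agrees with (20) up to $\tilde O(\mu)$.

Over $b$ steps, the distance to the reference sequence is thus $\tilde O(\mu^{0.2})$. Also $H\preceq M^bH_{\rm in}$, so $\|\theta^{<\ell}-v\|\lesssim\mu^{-4}$. This closes the induction. The line search bound follows from
$$g_+^\top s=a\,t^\top Gs^\ell+\tilde O(\mu^{-20})=\tilde O(a\mu).$$

**The final state.** Number the steps of the charge by $i=0,\dots,b-1$, and put $\gamma_i=\|g_i\|_{H_i}^2\gtrsim a^2/c$. By (2),
$$B_i=B_{\rm in}+\sum_{k<i}\Big(\frac{u_ku_k^\top}{u_k^\top s_k}-\frac{g_kg_k^\top}{\gamma_k}\Big).\tag{22}$$
Evaluate this form at $s_i$. The left side is $\lesssim c$. So is each subtracted term, because $|g_k^\top s_i|\lesssim a$. Hence $|u_k^\top s_i|\lesssim\sqrt{ac}$, and (21) gives
$$|(s_k^\ell)^\top Gs_i^\ell|\lesssim\sqrt{c/a}\lesssim\mu^{46}\qquad(k<i).$$

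After normalization, the vectors $s_i^\ell$ are therefore a $G$-orthonormal basis up to $\tilde O(\mu^{46})$. The step size rule gives $\|\theta^\ell-t\|\lesssim\mu^{46}$ at the end, and (22) gives $P=a(G+\tilde O(\mu^{46}))$.

By (21) and (22), the final $Q$ is $\tilde O(\mu^{-15})$, so $\mathcal E_1\lesssim\mu^{35}$. Likewise $B^{<\ell,<\ell}$ changes by $\tilde O(\mu^{70})$, which is negligible at the lower levels. Finally, $\|B^{\le\ell,\le\ell}\|\lesssim a$ throughout, so Lemma 3 handles the higher blocks. ∎

Lemmas 2–5 complete the induction. Every trial run is well defined, satisfies (9) and (10), and depends continuously on its parameters.

#### A.2.5 Final conclusion

It remains to make all defects vanish. We pair each parameter with a part of a defect, and check that this part points strictly outward when the parameter is on the boundary of its ball.

**The parameters $\omega$.** Suppose $\omega$ belongs to a release of block $\ell$ that ends at stage $j$ with subspace $W$. Let $E$ be the defect of the next release of block $\ell$ if $j<b$. If $j=b$, let it be the defect of the next step, which is a release of block $\ell+1$. In both cases $E^\ell\in W$, and (9), (14) and (16) give
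$$E^\ell+c\,\Pi_{W^\perp}\omega=c\big(\omega+\tilde O(\mu^{5.1})\big).$$
This vector points outward when $\|\omega\|=\mu^5$. If it vanishes, then $E^\ell=0$.

**The parameters $t$.** Let $E$ be the defect of the release that follows a charge of block $\ell$. By (8), (16) and Lemma 5,
$$E^\ell=a\big(Gt+\tilde O(\mu^{46})\big).$$
By (7), this points outward when $\|t\|=\mu$.

**The parameters $v$.** Suppose $v$ fills the blocks below $m$. Let $E$ be the defect of the next release, and let $\theta$ be the point where that release starts. Put $F(x)=f(x,\theta^{\ge m})-f(0,\theta^{\ge m})$. This function is convex, and the formula for $\psi_\ell$ gives, at level $m$,
$$\|x\|^4/(4d)\le F(x)\lesssim(1+\|x\|)^4.$$
Write $\theta^{<m}=v+\delta$. By (16) and convexity,
$$v^\top E^{<m}\ge F(v+\delta)-F(\delta)-\mu^{37}\|v\|.$$
If no charge intervenes, then $\delta=0$, and the right side is positive for $\|v\|=1$. Otherwise $\|\delta\|\lesssim\mu^{-4}$. For $\|v\|=\mu^{-5}$ we then have $F(v+\delta)\gtrsim\mu^{-20}$ and $F(\delta)\lesssim\mu^{-16}$, so the right side is again positive.

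These pairings cover every part of every defect. Indeed, consider a release of block $\ell$ from stage $j$. Its $W$-part is paired with the previous $\omega$ of that block. If $j=0$, the lower blocks are paired with a parameter $v$. If $j>0$, the blocks below $\ell-1$ are paired with a parameter $v$. Block $\ell-1$ is then paired with $t$ when $j$ is odd, and with the last $\omega$ of $\mathrm{Sweep}(\ell-1)$ when $j$ is even.

We have obtained a continuous vector field $\mathcal V$ on a product of balls, pointing strictly outward on the boundary of each factor. By Brouwer's theorem, the map $\pi\mapsto\mathrm{Proj}(\pi-\mathcal V(\pi))$ has a fixed point. The outward condition forces this point to be interior, so $\mathcal V$ vanishes there. The corresponding trial run is a true BFGS run.

Stop it just before the last release. It then has
$$N\ge((b-1)/2)^{D-1}\ge d^{(D-1)/2}\ge h^{(\log d)/C}$$
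steps. Item 1 is in Lemma 2. Item 3 is clear for $k=0$, and afterwards $\theta^{D-1}$ stays close to some $\nu_j$ with $j<b$.

The derivative bound in item 2 follows from Lemmas 2, 4 and 5. For the decrease, put $\varphi(\tau)=f(\theta+\tau s)$ on $[0,1]$. By convexity, $\varphi(1)-\min\varphi\le2^{-d}|\varphi'(0)|$. By (6), the oscillation of $\varphi$ is at least $|\varphi'(0)|/16$. So the maximum is at $0$, and $\varphi(0)-\varphi(1)\ge|\varphi'(0)|/20$.

Finally, $B_0\succeq I$ and $f(\theta)\ge\|\theta\|^4/(4d)$. Hence $\kappa$, $\Delta_0/\Delta_N$ and all $\|X_i\|$ are bounded by a fixed power of $1/\mu_D$. Since $\log_2(1/\mu_D)\le d^K\sqrt h\le h^{3/4}$, they are less than $2^h$. ∎

### A.3 Proof of Theorem 2

Here $C$ denotes constants depending only on $\alpha$ and $\beta$. Put
$$\gamma_k=g_k^\top H_kg_k,\qquad\lambda_k(y)=g_k^\top(\theta_k-y),\qquad R_k(y)=\|\theta_k-y\|_{B_k}^2.$$

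**Lemma 6.** *Let $f$ have oscillation at most $\Gamma$ on a convex set containing $\theta_k$, $\theta_{k+1}$ and $y$. Then*
$$|\lambda_k(y)|\le q^2\Gamma,\qquad R_{k+1}(y)\le R_k(y)-\frac{\lambda_k(y)^2}{\gamma_k}+8q^4\Gamma.$$

*Proof.* The first bound is (6). Applying (6) twice gives $\|x'-x\|^2_{\nabla^2f(x)}\le2q^4\Gamma$ for all $x,x'$ in the set. By the triangle inequality, $\|\theta_{k+1}-y\|^2_{\nabla^2f(x)}\le8q^4\Gamma$.

The matrix $B_k-g_kg_k^\top/\gamma_k$ annihilates $s_k$, so (2) gives
$$R_{k+1}(y)=R_k(y)-\frac{\lambda_k(y)^2}{\gamma_k}+\frac{(u_k^\top(\theta_{k+1}-y))^2}{u_k^\top s_k}.$$
By Cauchy–Schwarz, $u_ku_k^\top/u_k^\top s_k\preceq\int_0^1\nabla^2f(\theta_k+\tau s_k)\,d\tau$. This bounds the last term. ∎

A *window* $I$ is an interval of step indices. Its hull is the convex hull of the endpoints of its steps. Let $\Gamma(I)$ be the oscillation of $f$ on this hull, on which the maximum is attained at the first iterate. Define
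$$\Phi(I)=\Gamma(I)\sum_{k\in I}\frac1{\gamma_k},\qquad w_k=\log\frac{e\,\eta_k}{1-\beta},\qquad w(I)=\sum_{k\in I}w_k.$$
By (3), $\alpha\sum_I\eta_k\gamma_k\le\Gamma(I)$. Cauchy–Schwarz then gives $\sum_Ie^{w_k/2}\le C\sqrt{\Phi(I)}$. Consequently,
$$w(I)\le C\sqrt{\Phi(I)},\qquad\max_Iw_k\le\log(C\Phi(I)),\qquad|I|\le C\sqrt{\Phi(I)}\ \text{ if }w(I)\ge0.\tag{23}$$
The last bound uses the inequality of arithmetic and geometric means.

**Lemma 7.** *If $w(I)\ge0$ and $\Phi=\Phi(I)\ge(dq)^C$, then after deleting at most $4(d+1)$ indices, $I$ splits into at most $4(d+1)$ windows $J$ with $\Phi(J)\le\Phi^{11/12}$.*

*Proof.* Put $\Gamma=\Gamma(I)$, $\rho=\Phi^{-1/12}$ and $m=2(d+1)$. Call a window $J\subset I$ *heavy* if $\Gamma(J)\ge\rho\Gamma$ and $\Gamma\sum_J1/\gamma_k\ge\rho\Phi$. A window that is not heavy has $\Phi(J)\le\rho\Phi$.

Cut $I$ greedily into shortest heavy windows and a remainder, and delete the last index of each heavy one. It suffices to show that there cannot be $2m$ disjoint heavy windows $J_1<\dots<J_{2m}$.

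Suppose there are. Let $k\in I$, and let $y$ be in the convex hull of the iterates of $I$ up to $\theta_k$. Lemma 6, the identities $R_i(\theta_i)=0$, and the convexity of $R_k$ give $R_k(y)\le8q^4|I|\Gamma$. Summing Lemma 6 from $k$ onward yields
$$\sum_{i\in I,\ i\ge k}\frac{\lambda_i(y)^2}{\gamma_i}\le16q^4|I|\Gamma.\tag{24}$$

Let $y_j$ minimize $f$ on the hull of $J_{2j}$. Average over $J_{2i-1}$ with weights $1/\gamma_k$. By (24), there is $k_i\in J_{2i-1}$ such that
$$\sum_{j<i}\lambda_{k_i}(y_j)^2\le\frac{16mq^4|I|\Gamma^2}{\rho\Phi}\le Cmq^4\rho^5\Gamma^2,$$
where the second inequality uses (23).

Consider the $m\times m$ matrix $A_{ij}=\lambda_{k_i}(y_j)/(q^2\Gamma)$. Its entries have absolute value at most $1$, and those below the diagonal at most $\varepsilon=C\sqrt m\,\rho^{5/2}$. By convexity, $\lambda_{k_i}(y_i)\ge f(\theta_{k_i})-f(y_i)\ge\Gamma(J_{2i})$, so $A_{ii}\ge\rho/q^2$.

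Each $\lambda_k$ is affine, so $A$ has rank at most $d+1=m/2$. Its upper triangular part thus has norm at most $m$, and at least $m/2$ singular values at most $m\varepsilon$. Taking the determinant of this part gives
$$(\rho/q^2)^m\le m^m\varepsilon^{m/2}.$$
Hence $\rho^{-1/2}\le Cm^{5/2}q^4$, which contradicts $\Phi\ge(dq)^C$ for a large enough exponent. ∎

Apply Lemma 7 recursively, stopping at windows with $w(J)<0$ or $\Phi(J)<(dq)^C$. If $\Phi(I)\le e^L$ with $L\ge2$, the recursion has depth $O(\log L)$. By (23), each final window has weight at most $(dq)^C$, and each deleted index has weight at most $CL$. Therefore
$$w(I)\le q^CL^{C\log d}.\tag{25}$$

Now take $I=\{0,\dots,N-1\}$. By (2) and (3), $\det B_{k+1}/\det B_k\ge(1-\beta)/\eta_k$. Also $u_ku_k^\top/u_k^\top s_k\preceq\kappa B_0$, so $B_N\preceq(1+N\kappa)B_0$. It follows that
$$w(I)\ge N-d\log(1+N\kappa).\tag{26}$$

Lemma 6 on the initial sublevel set gives $R_k(\theta^*)\le(\kappa+8q^4N)\Delta_0$. Since $\epsilon^2\Delta_0^2\le\lambda_k(\theta^*)^2\le\gamma_kR_k(\theta^*)$, we get
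$$\Phi(I)\le N(\kappa+8q^4N)/\epsilon^2.$$
Put $\Lambda=\log(dq\kappa/\epsilon)\ge2$. Then (25) and (26) give
$$N\le q^C(\Lambda+\log N)^{C\log d}.$$
If $\log N\le\Lambda^3$, this is the claimed bound. Otherwise, taking logarithms gives $\log N\le C(\log N)^{1/3}\log\log N$. Then $N$ is bounded by a constant, and the claim holds as well. ∎
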